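\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of the quadratic approximation for local null
controllability of quasi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a quasi-linear parabolic equation with an internal control in a
bounded $C^4$ domain. Its coefficients are $C^3$ functions of the state and its
gradient, and its lower-order term vanishes at the origin together with its first
derivatives. Kumar, Liu and Zhang showed that, for small compatible initial data
in $C^{3+\delta}$, this equation and its linearization at zero have null controls
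such that the controls and the states differ, in H\"older norms, by at most a
constant times the square of the norm of the data.

We give a short proof of this theorem. The only result from control theory that
it uses is the classical cost of fast $L^2$ controls for the heat equation. Decay
near the final time is measured in the supremum norm alone, and interpolation
shows that the nonlinearity is superlinear in that norm. A single application of
Schauder's fixed point theorem then gives the nonlinear solution, its null
control and the quadratic estimate.
\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, null controllability,
source term method, interpolation inequality

\medskip

\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59

\section{Introduction}

Fix $T>0$, $\delta\in(0,1)$ and a bounded domain $\Omega\subset\mathbb R^n$ whose
boundary $\Gamma$ is of class $C^4$, and write $Q=\Omega\times(0,T)$,
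$\Sigma=\Gamma\times(0,T)$. The control acts through a function
$\xi_0\in C_0^\infty(\Omega)$ that equals $1$ on a non-empty open set
$\omega_0\subset\Omega$. The system under study is
\begin{equation}\label{nl}
\left\{
\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}
 +f(y,\nabla y)=\xi_0u&\mbox{in }Q,\\[1mm]
y=0&\mbox{on }\Sigma,\\[1mm]
y(\cdot,0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $f$ and $a^{ij}=a^{ji}$ are $C^3$ functions of
$(s,\zeta)\in\mathbb R\times\mathbb R^n$, and the matrix $(a^{ij})$ is uniformly
positive definite. Put $\tilde a^{ij}=a^{ij}(0,{\bf 0})$ and
$A=\sum_{i,j}\tilde a^{ij}\partial_{x_i}\partial_{x_j}$. We compare \eqref{nl} with
\begin{equation}\label{lin}
\left\{
\begin{array}{ll}
w_t-Aw=\xi_0v&\mbox{in }Q,\\[1mm]
w=0&\mbox{on }\Sigma,\\[1mm]
w(\cdot,0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
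In terms of
\[
N(y)=\sum_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}-Ay-f(y,\nabla y),
\]
the equation in \eqref{nl} reads $y_t-Ay=N(y)+\xi_0u$.

Our aim is to give a simpler proof of the main theorem of Kumar, Liu and Zhang
\cite{KLZ}, which relates the null controls of these two systems. To state it, set
\[
X=C^{3+\delta,\frac{3+\delta}{2}}(\overline Q),\qquad
Y=C^{1+\delta,\frac{1+\delta}{2}}(\overline Q).
\]
With $k=3$ for $X$ and $k=1$ for $Y$, the norm of $h$ is the sum of the following
quantities (see \cite{LSU}): the suprema of $|\partial_x^\sigma\partial_t^jh|$
for $|\sigma|+2j\le k$; the $\delta$-H\"older seminorms, in the parabolic
distance, of the derivatives with $|\sigma|+2j=k$; and the
$\frac{1+\delta}2$-H\"older seminorms in $t$ of those with $|\sigma|+2j=k-1$. We
write $|\cdot|_\infty$ for the supremum norm, and $C^{2,1}(\overline Q)$ for the
space of $h$ with $h$, $\nabla h$, $\nabla^2h$, $h_t$ continuous on
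$\overline Q$. The letter $C$ stands for positive constants determined by $n$,
$T$, $\Omega$, $\omega_0$, $\delta$, $f$ and $a^{ij}$.

As in \cite{KLZ}, we assume
\[
{\bf (H)}\qquad f(0,{\bf 0})=0,\qquad \nabla f(0,{\bf 0})={\bf 0},
\]
where the gradient is taken in all $1+n$ variables. Since $\xi_0$ vanishes near
$\Gamma$, the compatibility conditions for \eqref{nl} and \eqref{lin} do not
involve the controls. Together they are
\begin{equation}\label{comp}
y_0=Ay_0=N(y_0)=0\quad\mbox{on }\Gamma.
\end{equation}
Evaluating the equations on $\Gamma\times\{0\}$ shows that \eqref{comp} is
necessary for both solutions to lie in $X$.

\begin{theorem}[{\cite[Theorem 1.1]{KLZ}}]\label{main}
Under ${\bf (H)}$, there is $\rho>0$ with the following property. Let
$y_0\in C^{3+\delta}(\overline\Omega)$ satisfy \eqref{comp} and
$|y_0|_{C^{3+\delta}(\overline\Omega)}\le\rho$. Then there are controls
$u^*,v^*\in Y$ with
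\[
|u^*|_Y+|v^*|_Y\le C|y_0|_{C^{3+\delta}(\overline\Omega)}
\]
for which \eqref{nl} and \eqref{lin} have solutions $y,w\in X$, unique in
$C^{2,1}(\overline Q)$, such that $y(\cdot,T)=w(\cdot,T)=0$ in $\Omega$ and
\begin{equation}\label{quad}
|u^*-v^*|_Y+|y-w|_X\le C|y_0|^2_{C^{3+\delta}(\overline\Omega)}.
\end{equation}
\end{theorem}

Two proofs are given in \cite{KLZ}. The first splits the time interval. It takes
as known the local well-posedness of \eqref{nl} and the local null
controllability of \eqref{nl} with controls in $Y$, which is the hard part of the
statement. The second proves a Carleman estimate for operators with variable
principal coefficients. It then compares two families of penalized controls,
raises their regularity by an $L^p$ iteration, and applies Kakutani's theorem.
Carleman estimates with variable coefficients were used earlier for quasi-linear
equations by Liu and Zhang \cite{LZ}. Another approach, followed in \cite{FLTM}
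for a class of gradient-dependent diffusions, linearizes only at zero. It derives
weighted estimates for higher derivatives of the control and the state, and then
applies a local inversion theorem.

The proof below uses no controllability or existence theorem for nonlinear
equations, no Carleman estimate with variable coefficients, and no weighted
estimate for derivatives of the state. It rests on the inequality
\begin{equation}\label{key}
|N(y)(\cdot,t)|_\infty\le C\,|y(\cdot,t)|_\infty^{\,p}\,|y|_X^{2-p},
\qquad p=\frac{3+2\delta}{3+\delta}>1,
\end{equation}
valid for $|y|_X\le1$. Thus, on the unit ball of $X$, the term $N(y)$ is
superlinear in the supremum norm, although it contains second derivatives. Any
exponent $p>1$ is enough to absorb the cost of fast controls. So the decay of the
state as $t\to T$ can be followed with the maximum principle, while its
regularity comes from the ordinary, unweighted Schauder estimate on $Q$.

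The other ideas are borrowed. Proposition \ref{source} is a supremum-norm version
of the source term method of Liu, Takahashi and Tucsnak \cite{LTT}; see
\cite[Section 3]{M} for a recent account of that method. The cutoff that smooths
the controls in Lemma \ref{smooth} is that of Bodart, Gonz\'alez-Burgos and
P\'erez-Garc\'ia \cite{BGP}. Interpolating between a small low norm and a bounded
high norm is familiar from Nash--Moser iterations. The plan of applying the linear
control first and correcting afterwards appears in \cite{KLZ}, as does the bound
for $|N(y)|_Y$ that we reprove in Lemma \ref{nonlin}. We treat only Theorem
\ref{main}, and not the Carleman estimates of \cite{KLZ} or its corollary on
trajectories.

Section \ref{sec2} deals with the linear equation. Section \ref{sec3} proves
\eqref{key} and Theorem \ref{main}.

\section{Null controllability of linear parabolic equations}\label{sec2}

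Let $S(t)$ be the semigroup generated by $A$ in $L^2(\Omega)$ with the Dirichlet
condition. By the maximum principle, $|S(t)\phi|_\infty\le|\phi|_\infty$. We use
three classical facts. A linear change of the variable $x$ reduces each of them
to the case $A=\Delta$.

\begin{itemize}
\item[(a)] {\it Cost of fast controls} (\cite{FI,FZ}). Let $B$ be a ball with
$\overline B\subset\Omega$. There is $M_0>0$ such that, for every $\tau\in(0,T]$
and $\phi\in L^2(\Omega)$, some $\hat v\in L^2(B\times(0,\tau))$, extended by
zero, satisfies
\[
S(\tau)\phi+\int_0^\tau S(\tau-t)\hat v(t)\,dt=0,\qquad
|\hat v|_{L^2}\le e^{M_0/\tau}|\phi|_{L^2(\Omega)}.
\]
The null control of least $L^2$ norm depends linearly on $\phi$.

\item[(b)] {\it Interior estimates} (\cite[Section 2.3.3]{E}). A weak solution of
$h_t=Ah$ in an open set is smooth there. If that set contains the closure of
$D=B_r(x)\times(t-r^2,t)$, then
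\[
|\partial_x^\sigma\partial_t^jh(x,t)|\le
C_{\sigma,j}\,r^{-|\sigma|-2j-(n+2)/2}|h|_{L^2(D)}.
\]

\item[(c)] {\it Schauder estimate} (\cite[Chapter IV, Theorem 5.2]{LSU}). Let
$F\in Y$ and $\phi\in C^{3+\delta}(\overline\Omega)$ satisfy
$\phi=A\phi+F(\cdot,0)=0$ on $\Gamma$. Then $z_t-Az=F$, $z|_\Sigma=0$,
$z(\cdot,0)=\phi$ has a unique solution $z\in X$, and
$|z|_X\le C\big(|F|_Y+|\phi|_{C^{3+\delta}(\overline\Omega)}\big)$.
\end{itemize}

We first make the controls in (a) smooth without changing the form of their cost.

\begin{lemma}\label{smooth}
There is $M>0$ such that, for every interval $I=[t',t'+\tau]\subset[0,T]$ with
$\tau>0$, there is a linear map
$V_I:L^\infty(\Omega)\to C_0^\infty\big(\omega_0\times(t',t'+\tau)\big)$ with
\begin{equation}\label{V}
S(\tau)\phi+\int_IS(t'+\tau-t)(V_I\phi)(t)\,dt=0,\qquad
|V_I\phi|_Y\le e^{M/\tau}|\phi|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
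By translation we may take $t'=0$. Fix a ball $B$ with
$\overline B\subset\omega_0$, and $\chi\in C_0^\infty(\omega_0)$ equal to $1$ near
$\overline B$. Let $\eta(t)=\eta_1(t/\tau)$, where $\eta_1$ is a fixed smooth
function equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$.

Put $h(t)=S(t)\phi$. Let $\hat v$ be the control of least norm on
$B\times(\tau/3,2\tau/3)$ that steers $h(\tau/3)$ to zero, extended by zero. Let
$\hat w$ be the Dirichlet solution of $\hat w_t-A\hat w=\hat v$ with
$\hat w(0)=\phi$. Then $d=\hat w-\eta h$ vanishes for $t\notin(\tau/3,2\tau/3)$.
Hence $\hat w-\chi d$ satisfies the Dirichlet condition, equals $\phi$ at $t=0$,
and vanishes at $t=\tau$. Since $d_t-Ad=\hat v-\eta'h$ and $\chi\hat v=\hat v$,
\[
(\partial_t-A)(\hat w-\chi d)
=\chi\eta'h+2\sum_{i,j=1}^n\tilde a^{ij}\chi_{x_i}d_{x_j}+(A\chi)d=:V_I\phi .
\]
This function is linear in $\phi$ and supported in
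$\operatorname{supp}\chi\times[\tau/3,2\tau/3]$. Duhamel's formula gives the
identity in \eqref{V}.

By (a) and Duhamel's formula, $h$ and $\hat w$ have norm at most
$e^{C/\tau}|\phi|_\infty$ in $L^2(\Omega\times(0,\tau))$. The formula for
$V_I\phi$ involves $h$ only on $\operatorname{supp}\chi$, and $\hat w$ only on
$\operatorname{supp}\nabla\chi$, a compact subset of
$\Omega\setminus\overline B$. Near these sets the respective functions solve the
homogeneous equation for $0<t<\tau$. Apply (b) with $r=c\sqrt\tau$, where $c>0$ is
small and independent of $\tau$. It follows that $V_I\phi$ is smooth, and that its
derivatives in $(x,t)$ of order at most two are bounded by
$C\tau^{-m}e^{C/\tau}|\phi|_\infty$ for some $m=m(n)$. Since $\tau\le T$, this
gives the estimate in \eqref{V}.
\end{proof}

Next we allow a source term that decays as $t\to T$. Let $p$ be as in
\eqref{key}, fix $q\in(1,p)$, and for $k\ge0$ put
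\[
t_k=\frac{kT}{k+1},\qquad I_k=[t_k,t_{k+1}],\qquad
\tau_k=t_{k+1}-t_k=\frac{T}{(k+1)(k+2)},\qquad\theta_k=e^{-q^k}.
\]
Then $\sum_k\theta_k<\infty$, and
\begin{equation}\label{weights}
e^{M/\tau_k}\theta_{k-1}^{\,p}\le C\theta_k\qquad(k\ge1),
\end{equation}
because $M(k+1)(k+2)/T-(p-q)q^{k-1}$ is bounded above. Let $X_*\subset X$ and
$Y_*\subset Y$ be the subspaces on which the following norms are finite:
\[
|z|_{X_*}=|z|_X+\sup_{k\ge0}\theta_k^{-1}|z|_{C(\overline\Omega\times I_k)},
\qquad
|F|_{Y_*}=|F|_Y+\sup_{k\ge0}\theta_k^{-p}|F|_{C(\overline\Omega\times I_k)}.
\]
Since $\theta_k\to0$, every $z\in X_*$ satisfies $z(\cdot,T)=0$.

\begin{proposition}\label{source}
To each $F\in Y_*$ with $F(\cdot,0)=0$ on $\Gamma$ one can assign, linearly, a
state $z=RF\in X_*$ and a control $u=UF\in Y$ vanishing for $x\notin\omega_0$,
such that
\begin{equation}\label{zeq}
z_t-Az=F+u\ \mbox{ in }Q,\qquad z=0\ \mbox{ on }\Sigma,\qquad z(\cdot,0)=0,
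\end{equation}
and
\begin{equation}\label{zest}
|RF|_{X_*}+|UF|_Y\le C|F|_{Y_*}.
\end{equation}
If a sequence of such sources $F_m$ is bounded in $Y_*$ and $|F_m|_\infty\to0$,
then $|RF_m|_\infty\to0$.
\end{proposition}

\begin{proof}
We cancel on $I_k$ the state that $F$ produces on $I_{k-1}$. Set $\phi_0=0$ and
\[
\phi_k=\int_{I_{k-1}}S(t_k-t)F(t)\,dt\quad(k\ge1),\qquad
u_k=V_{I_k}\phi_k\quad(k\ge0).
\]
For $k\ge1$ we have $|\phi_k|_\infty\le T\theta_{k-1}^{\,p}|F|_{Y_*}$. Hence
\eqref{V} and \eqref{weights} give
\begin{equation}\label{uk}
|\phi_k|_\infty+|u_k|_Y\le C\theta_k|F|_{Y_*}\qquad(k\ge0).
\end{equation}
So $u=\sum_ku_k$ converges in $Y$ and $|u|_Y\le C|F|_{Y_*}$. Since $F+u$ vanishes
on $\Gamma\times\{0\}$, (c) gives a solution $z\in X$ of \eqref{zeq} with
$|z|_X\le C|F|_{Y_*}$.

For $t\in I_k$ we have $u=u_k$, and therefore
\[
z(t)=S(t-t_k)z(t_k)+\int_{t_k}^tS(t-s)\big(u_k(s)+F(s)\big)\,ds .
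\]
If $z(t_k)=\phi_k$, this formula and \eqref{V} give $z(t_{k+1})=\phi_{k+1}$. By
induction, $z(t_k)=\phi_k$ for all $k$. The same formula and \eqref{uk} now yield
\[
|z|_{C(\overline\Omega\times I_k)}
\le|\phi_k|_\infty+T|u_k|_\infty+T\theta_k^{\,p}|F|_{Y_*}
\le C\theta_k|F|_{Y_*},
\]
which proves \eqref{zest}.

For the last assertion, each term of the series defining $UF_m$ tends to zero in
$Y$ as $m\to\infty$, by \eqref{V}. By \eqref{uk}, these terms are dominated by the
summable sequence $C\theta_k\sup_m|F_m|_{Y_*}$. Thus $|UF_m|_Y\to0$, and
$|RF_m|_\infty\le T(|F_m|_\infty+|UF_m|_\infty)\to0$.
\end{proof}

\section{The source term method for controllability approximation}\label{sec3}

Expanding the divergence gives
\begin{equation}\label{nondiv}
Ay+N(y)=\sum_{i,j=1}^nb^{ij}(y,\nabla y)y_{x_ix_j}+g(y,\nabla y),
\end{equation}
where
\[
b^{ij}=a^{ij}+\sum_{k=1}^na^{kj}_{\zeta_i}\zeta_k,\qquad
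g=\sum_{i,j=1}^na_s^{ij}\zeta_i\zeta_j-f
\]
are of class $C^2$, and $b^{ij}(0,{\bf 0})=\tilde a^{ij}$. We also need the
standard interpolation inequality (\cite[Chapter 1]{Lu})
\begin{equation}\label{interp}
|\phi|_{C^m(\overline\Omega)}\le C|\phi|_\infty^{1-\frac m{3+\delta}}
|\phi|_{C^{3+\delta}(\overline\Omega)}^{\frac m{3+\delta}},
\qquad \phi\in C^{3+\delta}(\overline\Omega),\quad m=1,2.
\end{equation}

\begin{lemma}\label{nonlin}
Assume ${\bf (H)}$. If $y\in X_*$ and $|y|_X\le1$, then $N(y)\in Y_*$ and
$|N(y)|_{Y_*}\le C|y|_{X_*}^2$.
\end{lemma}

\begin{proof}
Let $Z=(y,\nabla y)$. By ${\bf (H)}$,
$f(Z)=Z\cdot\int_0^1\nabla f(\lambda Z)\,d\lambda$, and the integral is a $C^2$
function of $Z$ that vanishes at the origin. Hence \eqref{nondiv} shows that
\begin{equation}\label{struct}
N(y)=\sum_{|\sigma|\le2}c_\sigma(Z)\,\partial_x^\sigma y,\qquad
c_\sigma\in C^2(\mathbb R^{1+n}),\quad c_\sigma(0)=0 .
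\end{equation}

By the definition of the norms, $|\partial_x^\sigma y|_Y\le C|y|_X$ for
$|\sigma|\le2$. The function $c_\sigma$ is Lipschitz on the unit ball and vanishes
at $0$. So the supremum of $c_\sigma(Z)$ and its $\frac{1+\delta}2$-H\"older
seminorm in $t$ are at most $C|y|_X$. Since $\nabla c_\sigma$ is also Lipschitz
there, $\partial_{x_j}[c_\sigma(Z)]=\nabla c_\sigma(Z)\cdot Z_{x_j}$ has norm at
most $C|y|_X$ in $C^{\delta,\frac\delta2}(\overline Q)$. Thus
$|c_\sigma(Z)|_Y\le C|y|_X$. As $|h_1h_2|_Y\le C|h_1|_Y|h_2|_Y$, we obtain
$|N(y)|_Y\le C|y|_X^2$.

For each $t$, \eqref{struct} and \eqref{interp} give
\[
|N(y)(\cdot,t)|_\infty
\le C|y(\cdot,t)|_{C^1(\overline\Omega)}|y(\cdot,t)|_{C^2(\overline\Omega)}
\le C|y(\cdot,t)|_\infty^{2-\frac3{3+\delta}}|y|_X^{\frac3{3+\delta}} .
\]
This is \eqref{key}, because $2-\frac3{3+\delta}=p$. For $t\in I_k$ the
right-hand side is at most $C\theta_k^{\,p}|y|_{X_*}^2$, and the lemma follows.
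\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\varepsilon=|y_0|_{C^{3+\delta}(\overline\Omega)}\le\rho$, where
$\rho\le1$ will be chosen small.

\medskip

{\bf Step 1.} The linear system. Take $v^*=V_{I_0}y_0$. Then $\xi_0v^*=v^*$ and
$|v^*|_Y\le C\varepsilon$. By \eqref{comp} and (c), the solution $w$ of
\eqref{lin} lies in $X$, with $|w|_X\le C\varepsilon$. By \eqref{V}, it vanishes
for $t\ge t_1$. Hence $|w|_{X_*}\le C\varepsilon$.

\medskip

{\bf Step 2.} The fixed point. Let
\[
K=\big\{\,z\in X_*\ \big|\ z(\cdot,0)=0,\ |z|_{X_*}\le\varepsilon\,\big\}.
\]
This set is non-empty and convex. It is compact in $C^{2,1}(\overline Q)$, by the
Arzel\`a--Ascoli theorem and because the bounds defining it pass to the limit.

For $z\in K$ and small $\rho$, we have $|w+z|_{X_*}\le C\varepsilon\le1$. Also
$N(w+z)(\cdot,0)=N(y_0)$, which vanishes on $\Gamma$ by \eqref{comp}. We may
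therefore define $\Phi(z)=RN(w+z)$. By \eqref{zest} and Lemma \ref{nonlin},
\begin{equation}\label{final}
|\Phi(z)|_{X_*}+|UN(w+z)|_Y\le C\varepsilon^2\qquad(z\in K).
\end{equation}
So $\Phi(K)\subset K$ if $\rho$ is small.

Suppose that $z_m,z\in K$ and $z_m\to z$ in $C^{2,1}(\overline Q)$. Then
$N(w+z_m)-N(w+z)$ is bounded in $Y_*$ and, by \eqref{struct}, tends to zero
uniformly. Proposition \ref{source} gives $\Phi(z_m)\to\Phi(z)$ uniformly. Since
$K$ is compact, the convergence also holds in $C^{2,1}(\overline Q)$. Thus $\Phi$
is continuous, and Schauder's theorem provides $z\in K$ with $z=\Phi(z)$.

Put $y=w+z$ and $u^*=v^*+UN(y)$. Then $\xi_0u^*=u^*$, and adding \eqref{lin} and
\eqref{zeq} shows that $y$ solves \eqref{nl} with the control $u^*$. Since
$y\in X_*$, we have $y(\cdot,T)=0$. Estimate \eqref{quad} follows from
\eqref{final}, and $|u^*|_Y\le C\varepsilon+C\varepsilon^2\le C\varepsilon$.

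\medskip

{\bf Step 3.} Uniqueness. For small $\rho$, the quadratic form with coefficients
$b^{ij}(y,\nabla y)$ is uniformly positive definite on $\overline Q$, since
$|y|_X\le C\rho$. Let $\bar y\in C^{2,1}(\overline Q)$ be any solution of
\eqref{nl} with the control $u^*$. By \eqref{nondiv}, $d=y-\bar y$ satisfies
\[
d_t-\sum_{i,j=1}^nb^{ij}(y,\nabla y)d_{x_ix_j}
=\sum_{i,j=1}^n\big[b^{ij}(y,\nabla y)-b^{ij}(\bar y,\nabla\bar y)\big]
\bar y_{x_ix_j}+g(y,\nabla y)-g(\bar y,\nabla\bar y).
\]
By the mean value theorem, the right-hand side equals
$\beta\cdot\nabla d+\beta_0d$ with bounded $\beta$ and $\beta_0$. As $d$ vanishes
on the parabolic boundary, the maximum principle gives $d=0$. The maximum
principle also gives the uniqueness of $w$.
\end{proof}

\begin{remark}
The construction gives slightly more than Theorem \ref{main} states. The control
$v^*$ depends linearly on $y_0$ and lies in $C_0^\infty(\omega_0\times(0,T/2))$.
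The control $u^*$ equals $v^*$ for $t\le T/2$ and is smooth for $t<T$.
\end{remark}

\begin{remark}
The quasi-linear structure enters through \eqref{struct}, where the coefficients
of the second derivatives depend only on $(y,\nabla y)$. The cruder bound
$|N(y)|\le C|y|_{C^2(\overline\Omega)}^2$ would replace $p$ by
$2(1+\delta)/(3+\delta)<1$, and the argument would fail.
\end{remark}

\end{document}
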